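\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\textbf{Location-Invariant Estimation under the Three-Parameter
Generalized Exponential Model: A Short Proof of Consistency}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of the three-parameter generalized exponential distribution is
unbounded. One remedy is to estimate scale and shape from the differences
between the observations and their minimum. The main theorem of Prajapat,
Mitra and Kundu (2024) states that the resulting estimators are consistent. We
give a short and complete proof. It rests on one observation: a unimodal
density can be very large at only one data point, and integration over the
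location absorbs that factor. The proof covers all global maximizers over the
whole parameter space, shows that they exist for all large samples, and gives
almost sure convergence. It needs no unimodality of the likelihood itself.
Separately, we show that the likelihood is unimodal in the scale but, contrary
to an earlier assertion, not always in the shape.
\end{abstract}

\noindent\textbf{\textit{Key words:}} unbounded likelihood; location
invariance; strong consistency; unimodal density; Hellinger distance

\section{Introduction}

Skewed lifetime data are often fitted by a distribution with a scale, a shape
and an unknown threshold. Besides the Weibull and gamma models, a standard
choice is the generalized exponential (GE) distribution of \citet{GK}. For
$\alpha,\beta>0$ and $\gamma\in\mathbb R$, the distribution
$\mathrm{GE}(\alpha,\beta,\gamma)$ has cumulative distribution function (CDF)
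and quantiles
\begin{equation}\label{cdf}
F(x)=\big(1-e^{-(x-\gamma)/\alpha}\big)^\beta\quad(x>\gamma),\qquad
x_\zeta=\gamma-\alpha\ln\big(1-\zeta^{1/\beta}\big)\quad(0<\zeta<1).
\end{equation}
If $\beta<1$, the likelihood tends to infinity as $\gamma$ increases to the
sample minimum, so ordinary maximum likelihood breaks down; see \citet{Smith}
for such non-regular models. For the GE model, \citet{PMK21} work instead with
a location and scale invariant statistic, and \citet{BK} with the product of
spacings.

The location-parameter-free (LPF) method maximizes the likelihood of the
differences from the sample minimum. Estimators based on location-invariant
statistics were developed by \citet{NB12,NB15} for the gamma and Weibull
models. \citet{PMK24} introduced the LPF estimators for the GE model, and
their Theorem~2.3 asserts consistency. Their argument, the only one we know,
conditions on the minimum, compares conditional likelihoods at the true
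parameter and at one fixed alternative, and then integrates the condition out.
Three steps there remain unjustified. The conditional likelihood is replaced
by the LPF likelihood. A limit is taken inside an integral against the density
of the minimum, which concentrates at a point as the sample grows. Finally,
comparisons with fixed alternatives do not locate a maximizer. A repair along
the lines of \citet{Wald} would have to handle the unbounded densities and
each edge of the parameter space, including the Gumbel limit $\beta\to\infty$.

Our purpose is to replace all this by one deterministic inequality,
Lemma~\ref{lem}, which holds for all unimodal densities at once. The proof
then needs no conditioning, no derivatives of the LPF likelihood, no covering
or compactification of the parameter space, and no separate argument for
$\beta<1$. The two estimates \eqref{level} and \eqref{hell} in the lemma are
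variants of Lemmas~2 and~1 of \citet{PWM}, who acknowledge \citet{vdG}; we
prove both. The consistency theorem of \citet{PWM} assumes a bound on the
height of the fitted density, and GE densities with $\beta<1$ have none. What
we add is inequality \eqref{one}, which makes such a bound unnecessary once
the location is integrated out. It is related to the practice of deleting the
largest factors of an unbounded likelihood \citep{SK,PW}.

Section~\ref{sec2} contains the proof and its consequences for the location
and the quantiles. Section~\ref{sec3} gives a sample whose likelihood is not
unimodal in the shape, and Section~\ref{sec4} is a summary.

\section{The Estimators and their Properties}\label{sec2}

Let $X_1,X_2,\dots$ be independent $\mathrm{GE}(\alpha_0,\beta_0,\gamma_0)$
variables. For $n\ge3$, let $X_{(1)}<\dots<X_{(n)}$ be the first $n$ of them
in order, and put $v_i=X_{(i)}-X_{(1)}$. Write $\theta=(\alpha,\beta)$,
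$\theta_0=(\alpha_0,\beta_0)$ and $\Theta=(0,\infty)^2$. The density of
$\mathrm{GE}(\alpha,\beta,0)$ is
\[
g_\theta(x)=\frac\beta\alpha\,e^{-x/\alpha}\big(1-e^{-x/\alpha}\big)^{\beta-1}
\quad(x>0),\qquad g_\theta(x)=0\quad(x\le0).
\]
We call a density $f$ \emph{unimodal} if $\{f>t\}$ is an interval, possibly
empty, for each $t>0$. Every $g_\theta$ is unimodal, because on $(0,\infty)$
it is decreasing if $\beta\le1$ and log-concave if $\beta\ge1$.

\subsection{Parameter Estimation}

We first write the LPF likelihood of \citet{PMK24} as an integral over the
location. For any density $f$, put
\[
L_n(f)=\int_{-\infty}^{\infty}\prod_{i=1}^n f(X_i-\gamma)\,d\gamma .
\]

\begin{theorem}\label{thm1}
The likelihood based on $v_2,\dots,v_n$ is continuous on $\Theta$ and equals
\begin{equation}\label{lik}
\ell_v(\theta)=n!\int_0^\infty\prod_{i=1}^n g_\theta(u+v_i)\,du
=n!\,L_n(g_\theta).
\end{equation}
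\end{theorem}
\begin{proof}
This is a change of variables, carried out in Appendix~\ref{appA}.
\end{proof}

Theorem~2.2 of \citet{PMK24} asserts that $\ell_v$ is unimodal in each
parameter separately. Only half of this is true. We record the correct
statement, although the proof of consistency does not use it.

\begin{theorem}\label{thm2}
For fixed $\beta$, the function $\ell_v$ is unimodal in $\alpha$, with a
unique maximizer. For fixed $\alpha$, it need not be unimodal in $\beta$.
\end{theorem}
\begin{proof}
The two claims are proved in Appendix~\ref{appB} and Section~\ref{sec3}.
\end{proof}

We turn to consistency. Since $\ell_v$ is unchanged by a shift of the data, we
take $\gamma_0=0$ until the end of the proof of Theorem~\ref{thm3}. Let
$f_0=g_{\theta_0}$, let $X$ have density $f_0$, and let $D_n$ be the supremum
distance between the empirical and true CDFs. Both $E|\ln f_0(X)|$ and
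$\int\sqrt{f_0}$ are finite, as $f_0(x)$ is of order $x^{\beta_0-1}$ at zero
and $e^{-x/\alpha_0}$ at infinity. The squared Hellinger distance from $f_0$
to the shifts of a density $f$ is
\[
d(f)=\inf_{\gamma\in\mathbb R}\int\Big(\sqrt{f(x-\gamma)}-\sqrt{f_0(x)}\Big)^2dx .
\]

\begin{lemma}\label{lem}
Let $K>1$, and suppose that any two of $X_1,\dots,X_n$ are more than $1/K$
apart. Then every unimodal density $f$ satisfies
\[
\frac1n\ln L_n(f)\le E\ln f_0(X)-d(f)+R_n,\qquad
R_n=\frac{\ln(nK)}n+4D_n\ln K+\frac2{\sqrt K}\int\sqrt{f_0}.
\]
\end{lemma}
\begin{proof}
Fix $\gamma$, put $p(x)=f(x-\gamma)$, and let $q=\min\{K,\max(p,1/K)\}$. The
interval $\{p>K\}$ has length at most $1/K$, so it contains at most one
observation. Thus $p(X_i)\le q(X_i)$ for all $i$ with at most one exception.
Since $Kq\ge1$, it follows that
\begin{equation}\label{one}
\prod_{i=1}^np(X_i)\le K\Big(\sum_{j=1}^np(X_j)\Big)\prod_{i=1}^nq(X_i).
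\end{equation}
Next, $\ln q(x)=-\ln K+\int_{-\ln K}^{\ln K}\mathbf 1\{p(x)>e^t\}\,dt$. Each
set $\{p>e^t\}$ is an interval, so its empirical and true probabilities differ
by at most $2D_n$. Hence
\begin{equation}\label{level}
\frac1n\sum_{i=1}^n\ln q(X_i)\le E\ln q(X)+4D_n\ln K .
\end{equation}
Finally, $\ln y\le2\sqrt y-2$ and $\sqrt q\le\sqrt p+1/\sqrt K$ give
\begin{equation}\label{hell}
E\ln\frac{q(X)}{f_0(X)}\le2\int\sqrt{pf_0}-2+\frac2{\sqrt K}\int\sqrt{f_0}
\le-d(f)+\frac2{\sqrt K}\int\sqrt{f_0}.
\end{equation}
Together, \eqref{level} and \eqref{hell} bound the last product in \eqref{one}
by a quantity free of $\gamma$. Now integrate \eqref{one} over $\gamma$, using
$\int\sum_jf(X_j-\gamma)\,d\gamma=n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm3}
Let $\alpha_0,\beta_0>0$ be arbitrary, and let
$S_n=\{\theta\in\Theta:\ell_v(\theta)\ge\ell_v(\theta_0)\}$. With probability
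one,
\[
\sup_{\theta\in S_n}|\theta-\theta_0|\to0 ,
\]
the function $\ell_v$ attains its maximum over $\Theta$ for all large $n$, and
every sequence of maximizers $(\widehat\alpha_v,\widehat\beta_v)$ converges to
$(\alpha_0,\beta_0)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the lemma applies.} Take $K=\exp(n^{1/4})$ and
$b=\min(\beta_0,1)$. Since $f_0(x)\le Cx^{b-1}$ for $x>0$, an interval of
length $\delta$ has probability at most $C\delta^b/b$. So the probability that
two of the points $0,X_1,\dots,X_n$ are within $1/K$ of each other is
$O(n^2K^{-b})$. Also $P(D_n>n^{-1/3})\le2\exp(-2n^{1/3})$, by the
Dvoretzky--Kiefer--Wolfowitz inequality $P(D_n>t)\le2e^{-2nt^2}$
\citep{Massart}. Both bounds are summable. By the Borel--Cantelli lemma,
almost surely these points are more than $1/K$ apart for all large $n$, and
$R_n\to0$. Fix an outcome for which this holds and for which, by the strong
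law, $n^{-1}\sum_i\ln f_0(X_i)\to E\ln f_0(X)$.

\smallskip
\emph{Step 2: comparison with the true parameter.} For large $n$ and
$x\ge1/K$,
\[
(\ln f_0)'(x)=-\frac1{\alpha_0}+\frac{\beta_0-1}{\alpha_0(e^{x/\alpha_0}-1)}
\ge-\frac1{\alpha_0}-\frac1x\ge-2K .
\]
Integrating only over $-1/(nK)\le\gamma\le0$ therefore gives
$L_n(f_0)\ge e^{-2}(nK)^{-1}\prod_if_0(X_i)$. For $\theta\in S_n$ we have
$L_n(g_\theta)\ge L_n(f_0)$, so Lemma~\ref{lem} yields
\begin{equation}\label{dzero}
\sup_{\theta\in S_n}d(g_\theta)\le E\ln f_0(X)-\frac1n\sum_{i=1}^n\ln f_0(X_i)
+\frac{2+\ln(nK)}n+R_n\to0 .
\end{equation}

\smallskip
\emph{Step 3: reading off the parameters.} Choose any
$(\alpha_n,\beta_n)\in S_n$. By \eqref{dzero}, there are $\gamma_n$ such that
the densities of $\mathrm{GE}(\alpha_n,\beta_n,\gamma_n)$ tend to $f_0$ in
Hellinger distance, and hence in $L^1$ by the Cauchy--Schwarz inequality. The
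true CDF is continuous and strictly increasing on $(0,\infty)$, so all
quantiles converge to the true ones. With $r=2^{-1/\beta}\in(0,1)$, formula
\eqref{cdf} gives
\begin{equation}\label{quant}
x_{1/2}-x_{1/4}=\alpha\ln(1+r),\qquad x_{1/4}-x_{1/16}=\alpha\ln(1+r^2).
\end{equation}
The ratio $\rho(r)=\ln(1+r^2)/\ln(1+r)$ is strictly increasing on $(0,1)$,
because $y/(1+y)<\ln(1+y)<y$ for $y>0$ implies
\[
\frac{r\rho'(r)}{\rho(r)}=\frac{2r^2}{(1+r^2)\ln(1+r^2)}
-\frac r{(1+r)\ln(1+r)}>\frac2{1+r^2}-1>0 .
\]
Hence $\beta_n\to\beta_0$, and then $\alpha_n\to\alpha_0$ by \eqref{quant}. As
the choice was arbitrary, $\sup_{S_n}|\theta-\theta_0|\to0$. For large $n$,
the set $S_n$ thus lies in a compact disc in $\Theta$ centered at $\theta_0$.
The continuous function $\ell_v$ has a maximum on this disc, and that maximum
is global. Every global maximizer belongs to $S_n$.
\end{proof}

The location is estimated in \citet{PMK24} by
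\[
\widehat\gamma_v=X_{(1)}-\widehat\alpha_v\int_0^\infty
\big(1-(1-e^{-y})^{\widehat\beta_v}\big)^n\,dy .
\]
Almost surely $X_{(1)}\to\gamma_0$, and eventually
$\widehat\beta_v\le B=\beta_0+1$. The integrand is then at most
$(1-(1-e^{-y})^B)^n$, which tends to zero and is bounded by $Be^{-y}$.
Dominated convergence gives $\widehat\gamma_v\to\gamma_0$ almost surely.

\subsection{Quantile Estimation}

Let $\widehat x_{\zeta,v}$ be the quantile in \eqref{cdf} evaluated at
$(\widehat\alpha_v,\widehat\beta_v,\widehat\gamma_v)$. Theorem~2.4 of
\citet{PMK24} now holds with almost sure convergence.

\begin{theorem}
With probability one, $\widehat x_{\zeta,v}$ converges to the true
$\zeta$-quantile for every $\zeta\in(0,1)$.
\end{theorem}
\begin{proof}
The three estimators converge almost surely, and $x_\zeta$ is continuous in
$(\alpha,\beta,\gamma)$.
\end{proof}

\section{Illustrative Example}\label{sec3}

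The following sample shows why the proof should not rely on unimodality of
$\ell_v$. Take $n=4$, $\alpha=1$ and
$(v_1,\dots,v_4)=(0,\epsilon,1/\epsilon,2/\epsilon)$ with $0<\epsilon<1$.
Substituting $t=e^{-u}$ in \eqref{lik} gives
\[
\ell_v(1,\beta)=24\,e^{-\sum_iv_i}J_\epsilon(\beta),\qquad
J_\epsilon(\beta)=\beta^4\int_0^1t^3\prod_{i=1}^4(1-te^{-v_i})^{\beta-1}\,dt .
\]
We have $J_\epsilon(1)=1/4$. As $\epsilon\to0$, the product tends to
$(1-t)^{2\beta-2}$. By Fatou's lemma and bounded convergence, respectively,
\[
J_\epsilon(1/2)\to\infty,\qquad
J_\epsilon(2)\to16\int_0^1t^3(1-t)^2\,dt=\frac4{15}>\frac14 .
\]
For small $\epsilon$, the likelihood is therefore smaller at $\beta=1$ than at
both $\beta=1/2$ and $\beta=2$.

\section{Summary}\label{sec4}

The LPF estimators of the GE parameters and quantiles are strongly consistent
for every true parameter value. The proof consists of an upper bound on the
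integrated likelihood of an arbitrary unimodal density, a lower bound at the
true density, and an identity for three quantiles. We do not claim that the
joint maximizer is unique; Theorem~\ref{thm3} applies to all maximizers, and
to any estimate whose likelihood is at least $\ell_v(\theta_0)$.
Lemma~\ref{lem} requires of the true density only that $E|\ln f_0(X)|$ and
$\int\sqrt{f_0}$ be finite, so it is also available for the Weibull, gamma and
lognormal models.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{appA}

Under $\mathrm{GE}(\alpha,\beta,\gamma)$, the map from the order statistics to
$(u,v_2,\dots,v_n)$, where $u=X_{(1)}-\gamma$, has Jacobian one. The new
variables therefore have density $n!\prod_ig_\theta(u+v_i)$. Integrating out
$u$ gives the first expression in \eqref{lik}, and substituting
$u=X_{(1)}-\gamma$ gives the second. For $\theta$ in a compact subset of
$\Theta$, the factors with $i\ge2$ are uniformly bounded, since
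$u+v_i\ge v_2>0$. The first factor is at most $C(1+u^{a-1})e^{-cu}$ for some
$a,c,C>0$. Continuity follows by dominated convergence.

\section{Unimodality in the Scale Parameter}\label{appB}

Fix $\beta$, and put $\lambda=1/\alpha$ and $a=\min(\beta,1)$. Since
$g_\theta(x)=\lambda g_{(1,\beta)}(\lambda x)$ and
$g_{(1,\beta)}(z)\le C\min(z^{a-1},z^{-2})$,
\[
\ell_v\le n!\Big(\sup_{x\ge v_2}g_\theta(x)\Big)^{n-1}\to0
\qquad\text{as $\lambda\to0$ or $\lambda\to\infty$}.
\]
It thus suffices to show that $\ln\ell_v$ is strictly concave in $\lambda$.

If $\beta\ge1$, write
$\ell_v=n!\,\lambda^{n-1}\int\prod_ig_{(1,\beta)}(s+\lambda v_i)\,ds$. The
integrand is log-concave in $(s,\lambda)$. Integrating one variable out of a
log-concave function leaves a log-concave function \citep{Prekopa}, and
$\lambda^{n-1}$ is strictly log-concave. This settles the case.

If $\beta<1$, put $h=\sum_i\ln g_\theta(u+v_i)$, $s=\lambda u$ and
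$z_i=s+\lambda v_i$. Primes denote derivatives in $\lambda$ at fixed $u$. With
$k(z)=z+(1-\beta)z/(e^z-1)$,
\[
\lambda h'=n-\sum_{i=1}^nk(z_i),\qquad
\lambda^2h''=-n+(1-\beta)\sum_{i=1}^n\Big(\frac{z_i/2}{\sinh(z_i/2)}\Big)^2
\le-n\beta .
\]
The last estimate is essentially the one used by \citet{PMK24}; what remains
is the effect of integrating over $u$. Both derivatives are $O(1+u)$, locally
uniformly in $\lambda$, so the bound in Appendix~\ref{appA} permits
differentiation under the integral. Giving $u$ the density proportional to
$e^h$, we obtain $(\ln\ell_v)''=Eh''+\operatorname{Var}h'$.

The function $z/(e^z-1)$ decreases, while $z+z/(e^z-1)=z/(1-e^{-z})$
increases. So $k$ is $1$-Lipschitz, and
$\operatorname{Var}(\lambda h')\le n^2Es^2$. The density of $s$ is
proportional to
\[
s^{\beta-1}e^{-(n-1+\beta)s}\cdot
\Big(\frac{e^s-1}s\prod_{i=2}^n\big(1-e^{-s-\lambda v_i}\big)\Big)^{\beta-1},
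\]
a gamma density times a decreasing weight. Such a weight can only lower the
mean of the increasing function $s^2$, so
$Es^2\le\beta(\beta+1)/(n-1+\beta)^2$. Therefore
\[
\lambda^2(\ln\ell_v)''\le-n\beta+\frac{n^2\beta(\beta+1)}{(n-1+\beta)^2}<0,
\]
because $(n-1+\beta)^2>(n-1)^2+2(n-1)\beta>n(1+\beta)$ for $n\ge3$.

\end{document}
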